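# A Polynomial Algorithm for Computing a Subadditive Dual Function from a Branch-and-Bound Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Klabjan (2004) proved that an optimal subadditive dual function of generator type for set partitioning can be extended to one new column if that column passes a linear programming test. We extend an arbitrary subadditive function to any number of columns, given a branch-and-bound tree that proves the desired bound. The tree may use arbitrary integer disjunctions, and Klabjan's test corresponds to a tree with two leaves. Evaluating the new function takes one evaluation of the old one and further time polynomial in the encoding size of the data and the tree.

In particular, a rational integer program solved to optimality by branch-and-bound has an optimal subadditive function that can be built and evaluated in time polynomial in the size of the program and the tree. For general trees, the earlier techniques known to us give only quasi-polynomial bounds. We also show that one step of Klabjan's extension can make every optimal generator function NP-hard to evaluate. As a by-product, we obtain a polynomial-time, non-monotone interpolation algorithm for Stabbing Planes.

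## 1 Introduction

Integer programs have a strong dual whose variables are subadditive functions, as shown by Gomory (1969) and Johnson (1973). An optimal subadditive function (OSF) gives a bound for every right-hand side and a price for every new column, provided that it can be evaluated. Klabjan (2004, 2007) introduced *generator functions*, which are evaluated by solving a packing problem on a subset of the columns. Cheung and Moazzez (2016) and Angulo, Kocuk and Morán (2024) carry them over to mixed-integer and conic programs. In each case evaluation remains an integer program.

Klabjan (2004) builds a generator OSF for set partitioning by enlarging the set of columns over which it is optimal. His main result, Proposition 1 of that paper, adds a single column under a sufficient condition. It does not bound the cost of evaluating the resulting function.

A branch-and-bound tree is another source of dual information. Wolsey (1981) takes the minimum of affine functions attached to the leaves. This is cheap to evaluate but need not be subadditive. Cutting plane proofs do give subadditive functions (Blair and Jeroslow, 1982), but converting a tree into such a proof is expensive. For a tree of size $L$ with $n$ binary variables and coefficients at most $\kappa$, Fleming et al. (2026) obtain size $L(\kappa n)^{\log L}$. The work closest to ours is by Gläser and Pfetsch (2024), who recompute the right-hand sides of the disjunctions by nested binary search. Applied to our function, their method takes $(\log R)^{O(\log L)}$ steps, where $R$ is the range searched.

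We give an extension theorem for arbitrary trees with polynomial cost. The main step is a polynomial algorithm for integer programs whose sign pattern is that of a binary tree. The degree of the polynomial is large, and we report no experiments. For the usual set partitioning branching rules, the number of arithmetic operations is linear in the number of leaves.

Section 2 constructs the function and Section 3 shows how to evaluate it. Section 4 compares it with generator functions, and Section 5 gives two applications. We end the introduction by stating the result.

### The Extension Theorem

Consider
$$\min\{cx : Ax=b,\ x\in\mathbb Z^n_+\}, \tag{1}$$
where the data are rational and $A$ has columns $a_j\in\mathbb Q^m$, $j\in N=\{1,\dots,n\}$. We assume throughout that $yA\le c$ for some $y$. This holds for *set partitioning*, where $b=\mathbf 1$ and $A$ is a 0/1 matrix without zero columns.

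Let $\Omega$ be $\mathbb R^m$. If $A$ and $b$ are nonnegative, we also allow $\Omega=\mathbb R^m_+$. A function $F:\Omega\to\mathbb R$ is *subadditive* if $F(0)=0$ and $F(d+d')\le F(d)+F(d')$. It is *dual feasible* if, in addition, $F(a_j)\le c_j$ for all $j$. Then $F(Ax)\le cx$ for every $x\in\mathbb Z^n_+$. It is an OSF if, moreover, $F(b)$ is the optimal value of (1). An *OSF over $S\subseteq N$* is an OSF of the problem restricted to the columns in $S$.

For set partitioning, the generator function of $\alpha\in\mathbb R^m$ is
$$F_\alpha(d)=\min\{cx+\alpha(d-Ax): Ax\le d,\ x\in\mathbb Z^n_+\},\qquad d\ge0. \tag{2}$$
Only the *generators*, the columns with $\alpha a_j>c_j$, are needed in this minimum. Suppose that $F_\alpha$, formed with the columns in $S$, is an OSF over $S$, and let $k\notin S$. Put $g_j=\min\{c_j,\alpha a_j\}$ for $j\in S$ and $g_k=\alpha a_k$. Klabjan's Proposition 1 produces a generator OSF over $S\cup\{k\}$ if
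$$\min\Big\{\sum_{j\in S}(c_j-g_j)x_j:\ \sum_{j\in S}a_jx_j=\mathbf 1-a_k,\ x\ge0\Big\}\ \ge\ g_k-c_k. \tag{3}$$

All our trees are rooted, and each inner node has a *down* child and an *up* child. We write $V$ for the set of inner nodes and $L=|V|+1$ for the number of leaves. In a *branch-and-bound tree*, each $v\in V$ carries $\pi^v\in\mathbb Z^n$ and $\pi^v_0\in\mathbb Z$. Its down branch imposes $\pi^vx\le\pi^v_0$ and its up branch imposes $\pi^vx\ge\pi^v_0+1$. The tree *proves the bound $z$* for an LP if, at every leaf, the LP with the constraints of the path added is infeasible or has value at least $z$. Size always means binary encoding length.

**Theorem 1.** *Let $F:\Omega\to\mathbb R$ be subadditive. Let $g\in\mathbb Q^n$ and $g_0\in\mathbb Q$ satisfy $F(a_j)\le g_j$ for all $j$ and $F(b)\ge g_0$. Let $T$ be a branch-and-bound tree that proves the bound $z\in\mathbb Q$ for*
$$\min\{cx: Ax=b,\ gx\ge g_0,\ x\ge0\}.$$
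*In time polynomial in the size of $(A,b,c,g,g_0,z,T)$, one can construct a description of a function $\hat F:\Omega\to\mathbb R$ with the following properties.*

*(a) $\hat F$ is subadditive and dual feasible for (1), and $\hat F(b)\ge z$.*

*(b) Given a rational $d\in\Omega$ and the value $F(d)$, assumed rational, $\hat F(d)$ can be computed exactly in time polynomial in the size of $(A,b,c,g,g_0,z,T,d,F(d))$.*

*(c) For set partitioning, the vector $\gamma=(\hat F(e_1),\dots,\hat F(e_m))$ satisfies $F_\gamma(\mathbf 1)\ge z$.*

If $z$ is the optimal value of (1), then $\hat F$ is an OSF and, for set partitioning, $F_\gamma$ is a generator OSF. Taking for $F$ an OSF over $S$ extends it to all of $N$. Taking $F=0$, $g=0$ and $g_0=0$ produces an OSF from the tree alone. For a feasible set partitioning problem, a tree proving the optimal value always exists, although it may be large.

The theorem also covers branch-and-cut with rational split cuts, including Chvátal–Gomory cuts, through a known reduction (Beame et al., 2018; Basu et al., 2023). Scale the cut to integer coefficients and branch on it. On the side where it is violated, branch on the split from which it was derived. This adds two infeasible leaves.

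## 2 Extending a Subadditive Function

### 2.1 The Construction

For a node $w$, let $U(w)$ and $D(w)$ be the sets of proper ancestors at which the path to $w$ goes up and down, respectively. For a leaf $\ell$, let $u^\ell\in\{0,1\}^V$ be the incidence vector of $U(\ell)$. Write $\pi_j=(\pi^v_j)_{v\in V}$ for $j=0,\dots,n$.

The dual of every leaf LP is feasible, because $yA\le c$ has a solution. It is therefore unbounded or has value at least $z$. So by linear programming we find, in polynomial time, rational $y^\ell$, $\mu_\ell\ge0$ and $p^\ell\in\mathbb Q^V$ such that
$$p^\ell_v\ge0\text{ on }U(\ell),\qquad p^\ell_v\le0\text{ on }D(\ell),\qquad p^\ell_v=0\text{ elsewhere}, \tag{4}$$
$$y^\ell a_j+\mu_\ell g_j+p^\ell\pi_j\le c_j\qquad (j\in N), \tag{5}$$
$$y^\ell b+\mu_\ell g_0+p^\ell(\pi_0+u^\ell)\ge z. \tag{6}$$
Put $G_\ell(d)=y^\ell d+\mu_\ell F(d)$ and define
$$f(d,t)=\max_\ell\{G_\ell(d)+p^\ell t\},\qquad \hat F(d)=\min_{t\in\mathbb Z^V}f(d,t). \tag{7}$$
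Minimizing a maximum over integer shifts is the device behind the monoidal strengthening of Balas and Jeroslow (1980).

*Proof of Theorem 1(a).* Given $t\in\mathbb Z^V$, start at the root and go down at $v$ if $t_v\le\pi^v_0$, and up otherwise. At the leaf $\ell$ that we reach, (4) gives $p^\ell t\ge p^\ell(\pi_0+u^\ell)$. Hence
$$f(d,t)\ \ge\ W(d):=\min_\ell\{G_\ell(d)+p^\ell(\pi_0+u^\ell)\}. \tag{8}$$
For fixed $d$, the values $f(d,t)$ lie in finitely many translates of a discrete subgroup of $\mathbb R$, since the $p^\ell$ are rational. By (8), the minimum in (7) is finite and attained. By (6), $\hat F(b)\ge W(b)\ge z$.

Each $G_\ell$ is subadditive, so $f(d+d',t+t')\le f(d,t)+f(d',t')$. Minimizing gives $\hat F(d+d')\le\hat F(d)+\hat F(d')$. This implies $\hat F(0)\ge0$, and $f(0,0)=0$ gives equality. Finally, (5) gives $\hat F(a_j)\le f(a_j,\pi_j)\le c_j$. □

Formula (7) is an integer program with $L-1$ variables. Before solving it in general, we treat two cases in which it has a closed form.

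### 2.2 Adding One Column

**Proposition 2.** *In a set partitioning problem, let $F$ be an OSF over $S$ and let $k\notin S$. Let $g$ be rational, with $F(a_j)\le g_j\le c_j$ for $j\in S$ and $F(a_k)\le g_k$. Assume (3), where an infeasible LP has value $+\infty$, and put $\delta=g_k-c_k$.*

*If $\delta\le0$, then $F$ is an OSF over $S\cup\{k\}$. Otherwise, choose a rational $y$ with $ya_j\le c_j-g_j$ for $j\in S$ and $y(\mathbf 1-a_k)\ge\delta$. Then $\rho=-ya_k-\delta$ is nonnegative, and*
$$\hat F(d)=F(d)+\min\Big\{\delta\Big\lceil\frac{yd}{\delta+\rho}\Big\rceil,\ \ yd-\rho\Big\lfloor\frac{yd}{\delta+\rho}\Big\rfloor\Big\}$$
*is an OSF over $S\cup\{k\}$.*

*Proof.* The case $\delta\le0$ is immediate. Otherwise $y$ exists by (3) and LP duality. Let $x^*$ be optimal over $S$. Then $y\mathbf 1\le(c-g)x^*\le cx^*-F(\mathbf 1)=0$, and so
$$\rho=y(\mathbf 1-a_k)-\delta-y\mathbf 1\ge0.$$

Take $z=g_0=F(\mathbf 1)$ and branch on $x_k\le0$ or $x_k\ge1$. Conditions (4)–(6) hold with $(y^\ell,\mu_\ell,p^\ell)=(0,1,-\delta)$ at the down leaf and $(y,1,\rho)$ at the up leaf. Thus (7) becomes
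$$F(d)+\min_{t\in\mathbb Z}\max\{-\delta t,\ yd+\rho t\}.$$
The two lines cross at $t=-yd/(\delta+\rho)$, and rounding this number both ways gives the formula. Since $x^*$ is still feasible, the bound $z$ is optimal. □

The added term is a mixed-integer rounding function (see Nemhauser and Wolsey, 1990). For $F=F_\alpha$, the hypothesis is Klabjan's. The extension now costs $O(m)$ arithmetic operations per evaluation and creates no new generator.

Proposition 2 also applies in the setting of Klabjan's preprocessing result (his Proposition 2). There the new column misses some row but meets every column covering that row, so the LP in (3) is infeasible.

### 2.3 Standard Branching Rules

**Proposition 3.** *In a set partitioning problem, suppose that each $v\in V$ has $\pi^v_0=0$ and $0\le\pi^v\le a^{i(v)}$ for some row $a^{i(v)}$ of $A$. Then the multipliers can be chosen so that $\hat F(d)$ is computed from $d$ and $F(d)$ with $O(mL)$ arithmetic operations and roundings.*

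The hypothesis holds for branching on a variable, and for the rule of Ryan and Foster (1981), which branches on whether two rows are covered together. That disjunctions of this kind are cheap is known for cutting plane proofs (Basu et al., 2023; Fleming et al., 2026).

*Proof.* Let $M>0$ be an upper bound on all $|p^\ell_v|$. For $v\in D(\ell)$, lower $p^\ell_v$ to $-M$. For $v\in U(\ell)$, raise $p^\ell_v$ to $M$ and lower $y^\ell_{i(v)}$ by the same amount. These changes do not increase the left side of (5), and they leave (6) unchanged.

All leaves below a given child of $v$ now have the same coefficient of $t_v$, and the subtrees of the two children have disjoint sets of variables. Therefore $\hat F(d)$ is the value at the root of the recursion
$$H_\ell=G_\ell(d),\qquad H_v=\min_{t\in\mathbb Z}\max\{H_{v^-}-Mt,\ H_{v^+}+Mt\},$$
where $v^-$ and $v^+$ are the down and up children. The minimum is attained at the floor or the ceiling of $(H_{v^-}-H_{v^+})/(2M)$. □

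## 3 Evaluating the Function

For general disjunctions this equalization of multipliers is not available. We use only the sign pattern (4).

### 3.1 Tree Systems

Write $[r]=\{1,\dots,r\}$. For a node $w$, write $t\preceq_w t'$ if
$$t'_v\le t_v\ \text{ for } v\in U(w),\qquad t'_v\ge t_v\ \text{ for } v\in D(w).$$
We then say that $t'$ is at least as good as $t$ for $w$.

A *tree system of range $r$* assigns to each leaf $\ell$ a test on $[r]^V$, such that if $t$ passes and $t\preceq_\ell t'$, then $t'$ passes. In particular, a test depends only on the ancestors of its leaf. A *solution* is a point that passes all tests. The tests are given by an oracle.

**Theorem 4.** *Solvability of a tree system with $L$ leaves and range $R$ can be decided deterministically with a number of tests and bit operations polynomial in $L$ and $\log R$.*

We first need certificates of unsolvability. A vector $s\in\{0,\dots,r\}^V$ partitions $[r]^V$ into the possibly empty cells
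$$C_\ell(s)=\{t\in[r]^V:\ t_v\le s_v\text{ on }D(\ell),\ \ t_v\ge s_v+1\text{ on }U(\ell)\}.$$
Call $s$ a *refutation* if, for every $\ell$, no point of $C_\ell(s)$ passes test $\ell$. The first part of the next lemma is a form of the structural interpolation lemma of Gläser and Pfetsch (2024).

**Lemma 5.** *A tree system has a solution or a refutation, but not both. After the substitution $s_v\mapsto r+1-s_v$, its refutations are the solutions of a tree system of range $r+1$ on the same tree. Each test of that system requires at most one original test.*

*Proof.* Every point lies in a cell, so a solution excludes a refutation. We show by induction on $L$ that an unsolvable system has a refutation. This is clear for $L=1$.

Let $v$ be the root. Fixing $t_v=i$ leaves two independent tree systems, $\mathrm{down}(i)$ and $\mathrm{up}(i)$. Let $s_v$ be the largest $i$ for which $\mathrm{down}(i)$ is unsolvable, or $0$ if there is none.

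If $s_v\ge1$, take a refutation of $\mathrm{down}(s_v)$. By monotonicity it is valid for all $t_v\le s_v$. If $s_v<r$, then $\mathrm{down}(s_v+1)$ is solvable, so $\mathrm{up}(s_v+1)$ is not. Take a refutation of the latter, which is valid for all $t_v\ge s_v+1$. If $s_v=0$ or $s_v=r$, the cells on the remaining side are empty, and we choose the coordinates on that side arbitrarily. Together these choices form a refutation.

For the second part, note that $C_\ell(s)$ shrinks when $s$ increases on $U(\ell)$ or decreases on $D(\ell)$. After the substitution, this is the required monotonicity. A nonempty cell contains a point passing test $\ell$ exactly when a point with $t_v=s_v$ on $D(\ell)$ and $t_v=s_v+1$ on $U(\ell)$ passes it. □

The proof of Theorem 4 has three steps. The first algorithm uses few tests but takes exponential time. Running it only on very small pieces of the tree gives polynomial time for range $O(L)$. Finally, we reduce any range to $O(L)$.

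### 3.2 Small Trees

We shrink sets of candidates, as in the halving algorithm (see Littlestone, 1988) and in the fixed point algorithm of Chen, Li and Yannakakis (2024). Here we keep candidate solutions and candidate refutations at the same time.

**Lemma 6.** *Solvability of a tree system with $h$ leaves and range $r$ can be decided with at most $q=2h^2\ln(r+1)$ tests and $(q+1)^{O(h)}$ further operations.*

*Proof.* Maintain a set $X$ containing all solutions and a set $Y$ containing all refutations. Initially $X=[r]^V$ and $Y=\{0,\dots,r\}^V$. By Lemma 5, we know the answer as soon as one of them is empty.

In each round, set $X'=X$ and $Y'=Y$ and walk from the root to a leaf. At a node $v$, let $\beta$ be the fraction of its leaves that lie on its down side. Let $\bar t_v$ be the least $i\in[r]$ such that at least a fraction $\beta$ of $X'$ has $t_v\le i$. Then at least a fraction $1-\beta$ of $X'$ has $t_v\ge\bar t_v$.

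- If at least a fraction $\beta$ of $Y'$ has $s_v\ge\bar t_v$, go down. Keep in $X'$ the points with $t_v\le\bar t_v$, and in $Y'$ those with $s_v\ge\bar t_v$.
- Otherwise go up. Keep in $X'$ the points with $t_v\ge\bar t_v$, and in $Y'$ those with $s_v<\bar t_v$.

Both sets keep at least a fraction $\beta$ in the first case and $1-\beta$ in the second. These fractions telescope, so at the final leaf $\ell$ we have $|X'|\ge|X|/h$ and $|Y'|\ge|Y|/h$.

Set the remaining coordinates of $\bar t$ to $1$. By construction, $t\preceq_\ell\bar t$ for all $t\in X'$, and $\bar t\in C_\ell(s)$ for all $s\in Y'$. Apply test $\ell$ to $\bar t$. If it fails, $X'$ contains no solution and we delete it from $X$. If it passes, $Y'$ contains no refutation and we delete it from $Y$.

A set that survives $j$ deletions has between $1$ and $(r+1)^{h-1}e^{-j/h}$ elements. Hence there are at most $2h(h-1)\ln(r+1)+1\le q$ rounds.

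Each deletion removes a box given by at most one bound per coordinate. These bounds cut each axis into at most $q+1$ intervals, so $X$ and $Y$ are each a disjoint union of at most $(q+1)^{h-1}$ products of intervals. We can count their points in any box by going through these products, and we find $\bar t_v$ by binary search. All numbers have $O(q)$ bits, which gives the time bound. □

### 3.3 Small Ranges

Splitting a monotone search into nested blocks is also used for Tarski fixed points by Fearnley, Pálvölgyi and Savani (2022). Searching on the smaller child to handle an unbalanced tree follows Gläser and Pfetsch (2024).

**Lemma 7.** *For a tree system with $L\ge2$ leaves and range $r\le4L+1$, one can find a solution, or decide that there is none, with $L^{O(1)}$ tests and operations.*

*Proof.* Let $w$ be a node and let $t$ assign values to its proper ancestors. Let $Q(w,t)$ be the statement that the variables in the subtree of $w$ can be chosen so that all its leaves pass. If $Q(w,t)$ holds and $t\preceq_wt'$, then $Q(w,t')$ holds. We decide $Q$ recursively, with the fixed parameter
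$$B=\lceil\sqrt{\log_2L}\,\rceil+1.$$

*The decomposition.* If $w$ is a leaf, one test suffices. Otherwise let $w$ have $\lambda$ leaves. Call a node of its subtree *heavy* if it is an inner node with more than $\lambda/B$ leaves. The heavy nodes form a tree rooted at $w$. The other children of heavy nodes are *light*. Their subtrees partition the leaves of $w$, and each light node is a leaf or has at most $\lambda/B$ leaves.

A heavy node is a *fork*, a *link* or an *end* if it has two, one or no heavy children, respectively. The ends have disjoint sets of leaves, so there are fewer than $B$ of them. Suppressing the links gives a binary tree $T'$ whose inner nodes are the forks and whose leaves are the ends.

*Eliminating the links.* Let $v$ be a link with light child $v'$ and heavy child $v''$, and let $t$ assign values to its proper ancestors. Among the $i\in[r]$ satisfying $Q(v',(t,i))$, let $\tau_v(t)$ be the best one for $v''$, if any exists. These $i$ form an initial or a final segment of $[r]$. Binary search therefore finds $\tau_v(t)$, or shows that it does not exist, with $\lceil\log_2(r+1)\rceil$ recursive calls on $v'$. Monotonicity of $Q$ gives
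$$t\preceq_vt'\text{ and }Q(v',(t,i))\quad\Longrightarrow\quad\tau_v(t')\text{ exists and }(t,i)\preceq_{v''}(t',\tau_v(t')). \tag{9}$$
At an end $e$, we decide $Q(e,\cdot)$ by the same search on one child, followed by one call on the other.

Given values at the forks, define the test of an end $e$ as follows. Walk from $w$ to $e$, assigning $\tau_v$ at each link $v$. Fail if one of these values does not exist. Otherwise return $Q(e,\cdot)$ for the values obtained.

These tests form a tree system on $T'$. Indeed, suppose that one assignment to the forks passes at $e$ and that a second is at least as good for $e$. Applying (9) along the path shows that the second walk never fails and stays at least as good as the first. So it passes too.

This system is solvable exactly when $Q(w,t)$ holds. Given a witness for $Q(w,t)$, keep its values at the forks. By (9), every walk stays at least as good as the witness, so every end passes. Conversely, suppose that all ends pass. The value at a link depends only on its ancestors, so the walks agree wherever they overlap. Every link lies above an end. Thus $Q$ holds at every end and at the light child of every link. The subtrees of these nodes partition the leaves of $w$, and their witnesses combine into one for $Q(w,t)$.

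*The cost.* Apply Lemma 6 to the system on $T'$. Since $\log(r+1)=O(B^2)$, each light node is called at most
$$K=2B^2\ln(r+1)\,\lceil\log_2(r+1)\rceil=B^{O(1)}$$
times. The calls at recursion depth $j$ therefore involve at most $K^jL$ leaves, counted with multiplicity. The depth is at most $1+\log_BL$, and
$$K^{1+\log_BL}=(BL)^{O(1)}.$$
So there are $L^{O(1)}$ calls. In each of them, the further work of Lemma 6 is $B^{O(B)}\le2^{O(B^2)}=L^{O(1)}$.

To find a solution, fix the variables from the root downwards. At each node, try all $r$ values until $Q$ holds at both children. This takes at most $2rL$ decisions. □

### 3.4 Arbitrary Ranges

The last step uses the reweighting technique of Clarkson (1995). It applies because a refutation on a coarse grid singles out one interval of small weight in each coordinate, and every solution must use one of these intervals.

*Proof of Theorem 4.* Assume $L\ge2$ and put $r=4L$. For each $v\in V$, keep weights $\omega_v(i)$ on $[R]$, initially all $1$, with total $|\omega_v|$. Repeat the following round.

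For $j\in[r]$, let $\chi_v(j)$ be the least $i$ such that $\{1,\dots,i\}$ has weight at least $j|\omega_v|/r$. Put $\chi_v(0)=0$ and $\chi_v(r+1)=R+1$. The map $\chi_v$ is nondecreasing, and the integers strictly between $\chi_v(j)$ and $\chi_v(j+1)$ have total weight at most $|\omega_v|/r$.

Let $t\in[r]^V$ pass test $\ell$ if $\chi(t)=(\chi_v(t_v))_v$ does. This defines a tree system of range $r$. By Lemmas 5 and 7, we find a solution or a refutation of it in time $L^{O(1)}$. A solution gives a solution of the original system, and we stop. Given a refutation $s$, double the weights in each interval
$$I_v=\{i\in\mathbb Z:\ \chi_v(s_v)<i<\chi_v(s_v+1)\},\qquad v\in V.$$

We claim that every solution $t^*$ of the original system has $t^*_v\in I_v$ for some $v$. Suppose not. Walk from the root, going down if $t^*_v\le\chi_v(s_v)$ and up otherwise. In the second case $t^*_v\ge\chi_v(s_v+1)$. Let $\ell$ be the leaf reached. Since $1\le t^*_v\le R$, we have $s_v\ge1$ on $D(\ell)$ and $s_v+1\le r$ on $U(\ell)$. So $C_\ell(s)$ contains a point $t$ equal to $s_v$ on $D(\ell)$ and to $s_v+1$ on $U(\ell)$. Then $t^*\preceq_\ell\chi(t)$, so $t$ passes test $\ell$. This contradicts the choice of $s$.

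If $t^*$ exists and $j$ rounds have ended in refutations, the claim gives
$$2^j\le\prod_v\omega_v(t^*_v)\le\prod_v|\omega_v|\le R^L(1+1/r)^{jL}\le R^Le^{j/4}\le R^L2^{j/2}.$$
Hence $j\le2L\log_2R$. After more refutations than this, we may declare the system unsolvable.

After $j$ rounds, each $\omega_v$ is constant on at most $2j+1$ intervals and bounded by $2^j$. We store it in this form, so every round takes polynomial time. □

*Proof of Theorem 1(b).* Compute the numbers $G_\ell(d)$. Let $\Delta$ be a common denominator of these numbers and of all entries of the $p^\ell$. By (7) and (8), $\hat F(d)$ is a multiple of $1/\Delta$ between $W(d)$ and $f(d,0)$. Binary search finds it by deciding, for polynomially many $\theta$, whether
$$p^\ell t\le\theta-G_\ell(d)\qquad\text{for all leaves }\ell \tag{10}$$
has an integer solution.

A rational system of inequalities with an integer solution has one whose size is bounded by a fixed polynomial in the size of the system (Schrijver, 1986, Section 17.1). After a translation we may thus restrict $t$ to $[R]^V$, where $\log R$ is polynomially bounded. By (4), the inequalities (10) form a tree system, and Theorem 4 applies. □

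## 4 Recovering a Generator OSF

*Proof of Theorem 1(c).* Let $x\in\mathbb Z^n_+$ satisfy $Ax\le\mathbf 1$. Then $\mathbf 1-Ax$ is a sum of unit vectors, so part (a) gives
$$z\le\hat F(\mathbf 1)\le\hat F(Ax)+\hat F(\mathbf 1-Ax)\le cx+\gamma(\mathbf 1-Ax).$$
Minimizing over $x$ gives $F_\gamma(\mathbf 1)\ge z$. □

We can therefore always return to generator functions, but the bound on evaluation time may be lost. The next example shows that no choice of $\gamma$ avoids this, even under Klabjan's hypothesis.

**Proposition 8.** *For each $h\ge3$ there is a set partitioning problem with $O(h^3)$ rows and columns, and with $N=S\cup\{k\}$, that has the following properties.*

*(a) The generator function with $\alpha=0$ is an OSF over $S$ without generators, and (3) holds.*

*(b) Every generator OSF $F_\gamma$ over $N$ has at least $\binom h3$ generators.*

*(c) Each family $\mathcal J$ of triples in $[h]$ has an explicit 0/1 vector $d_{\mathcal J}$ such that, for every generator OSF $F_\gamma$ over $N$, $F_\gamma(d_{\mathcal J})=0$ if $\mathcal J$ contains a partition of $[h]$, and $F_\gamma(d_{\mathcal J})\ge1$ otherwise.*

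*Proof.* The rows are the elements of $[h]$, a row $\langle J\rangle$ for each triple $J\subseteq[h]$, and two rows $o,o'$. The columns of $S$ are as follows.

| type | rows covered | cost |
|---|---|---|
| 1 | $\{i\}$, for $i\in[h]$ | 1 |
| 2 | $\{\langle J\rangle\}$, for each triple $J$ | 0 |
| 3 | $J\cup\{\langle J\rangle\}$, for each triple $J$ | 0 |
| 4 | $\{o\}\cup([h]\setminus\{i\})$, for $i\in[h]$ | 0 |
| 5 | $\{o,o'\}\cup[h]$ | 0 |

Column $k$ covers $o'$ and all rows $\langle J\rangle$, at cost $-1$.

The costs in $S$ are nonnegative, and the columns of types 2 and 5 form a partition of cost $0$. So $\alpha=0$ is optimal over $S$, with no generators and $g=0$. Only types 1 and 4 can be used in (3). Row $o$ forces total weight $1$ on type 4, and summing the rows in $[h]$ then forces total weight $1$ on type 1. Both sides of (3) equal $1$. This proves (a), and the optimal value over $N$ is still $0$.

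Let $F_\gamma(\mathbf 1)=0$. Column $k$ and the $i$th column of type 4 cover all rows but $i$, so (2) gives $\gamma_i\ge1$. Removing $\{\langle J\rangle\}$ from the partition above gives $\gamma_{\langle J\rangle}\ge0$. Thus every column of type 3 is a generator.

Let $d_{\mathcal J}$ be the incidence vector of $[h]\cup\{\langle J\rangle:J\in\mathcal J\}$. In (2), only columns of type 1 and columns of types 2 and 3 with $J\in\mathcal J$ fit. All costs and penalties that occur are nonnegative. Each element of $[h]$ not covered by a triple contributes at least $1$, and unused rows $\langle J\rangle$ can be covered for free. This proves (c). □

Exact cover by triples is NP-complete (Garey and Johnson, 1979). Hence no choice of generator OSFs for these problems can be evaluated by polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. On the same problems, the OSF of Proposition 2 takes $O(m)$ arithmetic operations.

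## 5 Applications

### 5.1 Sensitivity Analysis

For $F=0$, the function $W$ in (8) is the branch-and-bound dual function of Wolsey (1981) for the same leaf multipliers. So $\hat F$ gives at least as strong a bound for every right-hand side.

Being subadditive, $\hat F$ also prices columns. If each of any number of new columns $a$ costs at least $\hat F(a)$, then the bound $z$ remains valid after all of them are added. By Theorem 1(b), each of these conditions can be checked in polynomial time.

### 5.2 Interpolation

A branch-and-bound tree whose leaves are all infeasible is a *Stabbing Planes refutation* (Beame et al., 2018). For binary systems in which the shared variables occur monotonically, Gläser and Pfetsch (2024) derive interpolants computed by monotone real circuits of quasi-polynomial size. The following algorithm is polynomial, but it does not yield a monotone circuit.

**Corollary 9.** *Let $T$ be a Stabbing Planes refutation of a system with integer data*
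$$A_1x_1+C_1\zeta\le b_1,\qquad A_2x_2+C_2\zeta\le b_2,\qquad x_1,x_2,\zeta\ge0.$$
*Given an integer vector $\zeta\ge0$, one can find an $i\in\{1,2\}$ for which $A_ix_i\le b_i-C_i\zeta$ has no nonnegative integer solution, in time polynomial in the size of the system, $T$ and $\zeta$.*

*Proof.* Substitute $\zeta$ into the system and the disjunctions, and add integer slack variables. This gives a block diagonal problem (1) with $c=0$ and right-hand side $(d_1,d_2)$, where $d_i=b_i-C_i\zeta$. All leaves remain infeasible, so the tree proves the bound $1$. Theorem 1 with $\Omega=\mathbb R^m$, $F=0$, $g=0$ and $g_0=0$ gives
$$\hat F(d_1,0)+\hat F(0,d_2)\ge\hat F(d_1,d_2)\ge1.$$
Evaluate the two terms on the left. One of them is positive. Since $\hat F(Ax)\le0$ for every $x\in\mathbb Z^n_+$, the corresponding block has no integer solution. □
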